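\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\newcommand{\facloc}{\textsc{FacLoc}}
\newcommand{\pmedian}{$p$\textsc{Median}}
\newcommand{\pcenter}{$p$\textsc{Center}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Nearest-Center Clustering is Harder than Connectivity\\ in the $k$-machine model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \textit{$k$-machine model}, the vertices of an $n$-vertex graph are spread at random over $k$ machines joined by links of small bandwidth.
Bandyapadhyay, Inamdar, Pai, and Pemmaraju gave $\tilde{O}(n/k)$-round constant-factor approximation algorithms for \textit{facility location}, \textit{$p$-median}, and \textit{$p$-center} in this model.
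Their matching lower bounds need every facility to learn all of its clients.
They asked whether $\tilde{O}(n/k^2)$ rounds, which suffice for connectivity, also suffice for clustering once this requirement is dropped.

We show that they do not, provided that clients connect to approximately nearest open facilities, as they do in those algorithms.
For $\log^{50} n \le k \le \sqrt{n}/\log n$ and every constant approximation factor $\alpha$, randomized algorithms for all three problems need $\tilde{\Omega}(n/k^{2-1/16})$ rounds, even if each client outputs only its own facility.
For facility location and $p$-median, the connections may be longer than the shortest ones by a factor of $3-\epsilon$ on average.
For $p$-center, each may be longer by a factor of $1+1/(60\alpha)$.
In the same range of $k$, the bound also holds for $(3-\epsilon)$-approximate single source distances, breadth-first search depths, and directed reachability.
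To our knowledge, these are the first lower bounds above $n/k^2$ for any of these problems when each vertex outputs only its own answer.
\end{abstract}

\section{Introduction}

A \textit{clustering} algorithm chooses a set of centers and sends each data point to a nearby center.
When the data is a graph that is too large for one computer, both steps must be carried out by machines that each see a small part of it, and communication becomes the main cost.
The \textit{$k$-machine model} of Klauck et al.~\cite{KNPR} measures how this cost falls as machines are added.
There are about $k^2$ links among $k$ machines, so for many problems on $n$-vertex graphs the best one can hope for is $\tilde{O}(n/k^2)$ rounds.\footnote{The notations $\tilde{O}$ and $\tilde{\Omega}$ hide factors polylogarithmic in $n$. Logarithms and entropies are to base $e$.}
Connectivity and minimum spanning trees attain this quadratic speedup \cite{PRS16}.

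Bandyapadhyay et al.~\cite{BIPP} obtained $\tilde{O}(n/k)$-round algorithms for three standard clustering problems, together with $\tilde{\Omega}(n/k)$ lower bounds.
The lower bounds come from the size of the output: a machine that hosts a popular center has to receive the list of its clients.
They say nothing about the cost of \textit{finding} the clusters.
The main open question of \cite{BIPP} is whether a ``light weight'' output permits $\tilde{O}(n/k^2)$ rounds, or whether a lower bound above $n/k^2$ survives.
In this paper we prove such a lower bound.

\subsection{Problem Definitions}
The input is an undirected graph on a set $V$ of $n$ points, with non-negative edge weights and shortest path distance $d$.
In \facloc, each point $v$ also has an opening cost $f_v \ge 0$, and we seek $F \subseteq V$ minimizing $\sum_{v \in F} f_v + \sum_{v \in V} d(v,F)$.
In \pmedian\ and \pcenter, $F$ must have size $p$, and the objectives are $\sum_v d(v,F)$ and $\max_v d(v,F)$ respectively.
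A set $F$ is \textit{$\alpha$-approximate} if its objective value is at most $\alpha$ times the optimum.

A solution also contains an \textit{assignment} $\phi : V \rightarrow F$.
The specification in \cite{BIPP} asks that $\phi(v)$ be a nearest open facility, and the algorithms there meet it up to a factor $1+\epsilon$, for any constant $\epsilon>0$.
We make this slack explicit.
The assignment has \textit{stretch} $\sigma$ if $d(v,\phi(v)) \le \sigma \cdot d(v,F)$ for every $v$.
It has \textit{average stretch} $\sigma$ if $\sum_v d(v,\phi(v)) \le \sigma \sum_v d(v,F)$.

\subsection{The $k$-machine Model and Input-Output Specification}
Machines $1, \ldots, k$ work in synchronous rounds.
In a round, each machine may send $O(\log n)$ bits to each other machine, and local computation is free.
Every vertex is given to an independent, uniformly random machine, called its \textit{host}.
The host knows the edges incident on the vertex, so every edge is known at both ends.
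We allow public coins, and we let all machines know the host of every vertex.
On each input, an algorithm must succeed with probability $1-o(1)$ over the partition and the coins.

We ask only for \textit{light-weight output}: the host of $v$ must know $\phi(v)$ and whether $v \in F$.
A facility need not learn anything about its clients.

\subsection{Our Results}

\begin{theorem}\label{thm:clustering}
Fix constants $\alpha \ge 1$ and $0<\epsilon<1$, and let $\log^{50} n \le k \le \sqrt{n}/\log n$.
Each of the following tasks needs $\Omega\big(n/(k^{31/16}\log^3 n)\big)$ rounds, even with light-weight output.
\begin{enumerate}
\item[(a)] For \facloc\ or \pmedian, computing an $\alpha$-approximate set $F$ and an assignment of average stretch $3-\epsilon$.
\item[(b)] For \pcenter, computing an $\alpha$-approximate set $F$ and an assignment of stretch $1+1/(60\alpha)$.
\end{enumerate}
\end{theorem}

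Thus none of the three algorithms of \cite{BIPP} can be sped up to $\tilde{O}(n/k^2)$ rounds by relaxing where the output is stored.
Those algorithms are built on approximate shortest paths, and we show that this subroutine is itself hard.

\begin{theorem}\label{thm:paths}
For the same $\epsilon$ and $k$, the same lower bound holds when the host of each vertex $v$ must output only
(a) a number between $d(s,v)$ and $(3-\epsilon)d(s,v)$, for a given source $s$;
(b) the distance from $s$ to $v$ in an unweighted graph; or
(c) whether $v$ is reachable from $s$ in a directed graph.
\end{theorem}

For $k = n^{\Omega(1)}$, this separates distances from connectivity by a polynomial factor.
The bounds do not match the $\tilde{O}(n/k)$ upper bounds of \cite{BIPP}, and they do not cover assignments of stretch $3$ or more.
We return to both gaps in Section~\ref{sec:conclusions}.

Both theorems follow from a lower bound for one search problem (Section~\ref{sec:chords}).
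Vertices carry private labels from a cycle of length $11$.
Almost all edges join consecutive labels, but $\Theta(n)$ edges, called \textit{chords}, do not.
Neither endpoint can recognize a chord alone, and we show that a fast algorithm finds only $o(n)$ of them.

The difficulty is that edges are shared.
Hashes of an edge computed at its two ends can be made to cancel, across any number of machines.
This is how graph sketches find rare edges in the connectivity algorithm \cite{AGM,PRS16}.
Our proof has three steps.
\begin{enumerate}
\item We cut off $k^{15/16}$ machines. The edges to them become private randomness for the other machines, and this masks hashes that involve many machines.
\item We pass to a distribution of maximum entropy in which each remaining machine sees what it saw before, but pairs of machines may change the law of their common edges at a small price. A counting argument shows that almost no pair does so.
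\item We show that a typical pair that had found many chords would do so. The weights of the alternative laws are values of one polynomial, and every chord found adds to the multiplicity of one of its roots.
\end{enumerate}

\subsection{Related Work}
Klauck et al.~\cite{KNPR} proved an $\tilde{\Omega}(n/k^2)$ bound for connectivity.
They also proved an $\tilde{\Omega}(n/k)$ bound for spanning trees, and hence for shortest path trees, when both endpoints must learn each tree edge.
The latter bound, the bounds of \cite{BIPP}, and the general method of Pandurangan et al.~\cite{PRS18} measure the information that one machine needs for its output.
Inamdar et al.~\cite{IPP} extended the $\tilde{O}(n/k)$ upper bound to facility location with outliers, and again noted that the lower bound depends on the output requirement.

The other standard method splits the machines into two halves and uses two-party communication complexity.
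Konrad et al.~\cite{KPRR} use it to prove an $\tilde{\Omega}(n/k^2)$ bound for maximal independent sets.
It cannot give more for single source distances, because two parties can run Dijkstra's algorithm with $\tilde{O}(n)$ bits.
Multiparty bounds of $\tilde{\Omega}(nk)$ bits are known when the \textit{edges} are distributed among the players \cite{PVZ,WZ}.
They hold even for connectivity, so they do not carry over to a vertex partition.

Several of our ingredients come from elsewhere.
Hiding a sparse set of important edges among decoys goes back at least to Dobzinski et al.~\cite{DNO}, and Assadi et al.~\cite{AKO} did this with shared edges for one-round protocols.
Telling a chord from an ordinary edge resembles the gap-$\ell_\infty$ problem \cite{BJKS}.
Lemma~\ref{lem:moments} uses a moment argument in the style of Babai et al.~\cite{BNS}, and Lemma~\ref{lem:disc} uses correlation rounding \cite{Montanari,RT}.
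Lemma~\ref{lem:root} is an analytic form of the polynomial method for disjointness and direct product theorems \cite{Razborov,Aaronson,KSW}.

\section{Technical Preliminaries}
\label{sec:prelim}

We write $\mathrm{H}$ for entropy, $I$ for mutual information, and $\KL$ for relative entropy.
If $U_1, \ldots, U_t$ are independent, then $\sum_i I(U_i;W) \le \mathrm{H}(W)$ for every $W$.
For distributions $P,Q$ and a real function $\varphi$ on a finite set,
\begin{equation}\label{eq:dv}
\E_P\, \varphi \le \KL(P\|Q) + \log \E_Q\, e^{\varphi}.
\end{equation}
We also use the standard description of information projections.

\begin{theorem}\label{thm:csiszar} \textbf{(Csisz\'ar; see \cite[Section 3]{CS})}
Let $P$ and $Q_0$ be distributions on a finite set, where $Q_0$ has full support, and let $\psi_0, \ldots, \psi_t$ be functions on this set.
Among the distributions under which each $\psi_i$ has the same law as under $P$, a unique one minimizes $\KL(\cdot\|Q_0)$.
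It is a limit of distributions of the form $Q_0 \cdot \prod_i g_i(\psi_i)$ with positive functions $g_i$.
\end{theorem}

The next lemma says that a root of high multiplicity just beyond $1$ forces a polynomial to be small at $1$, unless the polynomial is very large somewhere on a slightly bigger disc.

\begin{Lemma}\label{lem:root}
Let $\eta>0$ be sufficiently small and let $M, \Gamma > 0$.
Let $Z(\zeta)$ be a polynomial divisible by $(1-(1-\eta)\zeta)^L$.
Suppose that $|Z| \le M$ on $[0,1-2\eta]$ and $|Z| \le Me^{\Gamma}$ on the disc $|\zeta| \le 1.03$.
Then $|Z(1)| \le M\, 2^{-L} e^{O(\sqrt{\eta}\,\Gamma)}$.
\end{Lemma}
\begin{proof}
The polynomial $g(\zeta) = Z(\zeta)\,\eta^L/(1-(1-\eta)\zeta)^L$ has $g(1)=Z(1)$.
On the segment $[0,1-2\eta]$ and on the circle $|\zeta|=1.03$ we have $|1-(1-\eta)\zeta| \ge 2\eta$.
Hence $|g| \le M2^{-L}$ on the segment and, by the maximum principle, $|g| \le M2^{-L}e^{\Gamma}$ on the disc.

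Let $\psi(t) = \frac{1-2\eta}{4}(2+t+1/t)$.
This map sends the unit circle onto the segment and the annulus $1 \le |t| \le 4/3$ into the disc.
Also $\psi(t_0)=1$ for some real $t_0>1$ with $t_0 = 1+O(\sqrt{\eta})$.
Hadamard's three-circles theorem, applied to $g \circ \psi$, gives $|g(1)| \le M2^{-L}\exp(\Gamma \log t_0/\log(4/3))$.
\end{proof}

\section{Finding Chords Needs $\tilde{\Omega}(n/k^{31/16})$ rounds}
\label{sec:chords}

In this section $\beta>0$ is a constant and $\log^{50} n \le k = O(\sqrt{n}/\log n)$. Let
\[
N = \frac{n}{k}, \qquad w = \frac{n}{k^2}, \qquad D = \frac{k^{1/4}}{\log n}, \qquad \rho = \frac{D}{n}, \qquad \eta = \frac{\beta}{D}.
\]
Note that $w = \Omega(\log^2 n)$ and $D \ge \log^{11} n$. For $a,b \in \mathbb{Z}_{11}$, define
\[
\omega(a,b) = \begin{cases} 11/2-\eta & \text{if } a-b = \pm 1,\\ \eta & \text{if } a-b = \pm 3,\\ 0 & \text{otherwise.} \end{cases}
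\]

\begin{Definition}[Chord graph]
Each of $n$ vertices $v$ gets an independent uniform label $z_v \in \mathbb{Z}_{11}$, which is given to its host.
Given the labels, each pair $uv$ is an edge of $G$ independently with probability $\rho\,\omega(z_u,z_v)$.
An edge $uv$ is a \emph{chord} if $z_u-z_v = \pm 3$.
\end{Definition}

The expected degree is about $D$.
The expected number of chords is $\Theta(n)$ and is at most $\beta n$.

\begin{theorem}\label{thm:chords}
Consider a public-coin algorithm that runs for at most $n/(k^{31/16}\log^2 n)$ rounds on the chord graph, after which each machine lists at most $N \log n$ of the edges incident on its vertices.
The expected number of listed chords is $o(n)$.
\end{theorem}

We first set up the proof.
Let $V_i$ be the vertices hosted by machine $i$, let $z_i$ be their labels, and let $G_{ij}$ be the bipartite graph between $V_i$ and $V_j$.
With probability $1-o(1)$, all $|V_i|$ lie in $[N/2,2N]$, and we fix such a partition.
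Only $O(n/k)$ chords lie inside machines in expectation, so we ignore them.
The edges inside $V_i$ can be generated from $z_i$ and public coins.
We fix these coins and those of the algorithm.
All estimates below are uniform over these choices.

The \textit{transcript} $\pi_i$ consists of $z_i$, the messages that machine $i$ sends and receives, and its list.
Write $\Pi = (\pi_1,\ldots,\pi_k)$, and note that $\Pi$ determines $z$.
Each $\pi_i$ takes at most $e^s$ values, where $s = O(Nk^{1/16}/\log n)$.
Let $\tau = \lceil k^{15/16} \rceil$ and $\Lambda = wk^{1/8}/\log^{3/4} n$. These are chosen so that
\begin{equation}\label{eq:params}
\tau s = o(n), \qquad s/\tau = O(wk^{1/8}/\log n) = o(\Lambda), \qquad \sqrt{\eta}\,\Lambda = o(w).
\end{equation}

\subsection{A Polynomial for Two Machines}

For complex $\zeta$, let $\omega_\zeta = 1+\zeta(\omega-1)$.
For labelings $x$ of $V_i$ and $y$ of $V_j$ and a bipartite graph $A \subseteq V_i \times V_j$, let
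\[
\mu^\zeta_{xy}(A) = \prod_{uv \in A} \rho\,\omega_\zeta(x_u,y_v) \prod_{uv \notin A} \big(1-\rho\,\omega_\zeta(x_u,y_v)\big).
\]
For $\zeta \in [0,1]$ this is a probability distribution.
The law of $G_{ij}$ is $\mu^1_{z_iz_j}$, while $\mu^0$ does not depend on the labels.
We omit the subscripts when they are clear.

Regard $\omega$ as the operator $f \mapsto \frac{1}{11}\sum_b \omega(\cdot,b)f(b)$.
The characters of $\mathbb{Z}_{11}$ diagonalize it.
The trivial character has eigenvalue $1$.
Every other eigenvalue is a convex combination of $\cos(2\pi t/11)$ and $\cos(6\pi t/11)$ for some $1 \le t \le 10$, so its absolute value is at most $\cos(\pi/11)<0.96$.
It follows that $\omega_\zeta$ has operator norm $1$ whenever $|\zeta| \le 1.04$.

Suppose that random variables $X$ and $Y$ determine $x$ and $y$, and select real functions $a_X$ and $b_Y$ on bipartite graphs.
We call the functions \textit{admissible} if $\E_{\mu^0}\, a_X^4 \le 1$ and $\E_{\mu^0}\, b_Y^4 \le 1$ for all values of $X$ and $Y$.
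Their \textit{polynomial} is
\[
Z(\zeta) = \sum_A \mu^\zeta_{xy}(A)\, a_X(A)\, b_Y(A).
\]
A labeling of $V_i$ is \textit{balanced} if the count of each label is within $\sqrt{N\log n}$ of $|V_i|/11$.
A uniform labeling is balanced with probability $1-o(1)$.
Let $Z^* = \max_{|\zeta| \le 1.03}|Z(\zeta)|$ if $x$ and $y$ are balanced, and let $Z^*=0$ otherwise.

\begin{Lemma}\label{lem:moments}
Suppose that $X$ and $Y$ are independent, that $x$ and $y$ are uniform, and that the functions are admissible.
Then $\E (Z^*)^{2r} \le \exp\big(O(r+r^2\rho^2N^3)\big)$ for every integer $1 \le r \le 1/(\rho N)$.
\end{Lemma}
\begin{proof}
By Cauchy's formula, the maximum of $|Z|^{2r}$ on the disc $|\zeta| \le 1.03$ is at most $104$ times its average on the circle $|\zeta|=1.04$.
So it suffices to treat a fixed $\zeta$ on this circle. Write
\[
\mu^\zeta_{xy}(A) = c(x,y)\,\mu^0(A)\prod_{uv \in A}\tilde\omega(x_u,y_v), \qquad
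c(x,y) = \prod_{u,v}\frac{1-\rho\,\omega_\zeta(x_u,y_v)}{1-\rho}, \qquad
\tilde\omega = \frac{(1-\rho)\,\omega_\zeta}{1-\rho\,\omega_\zeta}.
\]
The entries of $\tilde\omega$ have absolute value at most $6$, and its operator norm is $1+O(\rho)$.
The rows and columns of $\omega-1$ sum to zero, so balanced $x,y$ satisfy $\sum_{u,v}(\omega(x_u,y_v)-1) = O(N\log n)$.
For them, $|c(x,y)| \le \exp(O(\rho N\log n+\rho^2N^2)) \le 2$.
It is therefore enough to bound $\E|Z(\zeta)/c(x,y)|^{2r}$, where we no longer require balance.

Expand this moment using independent graphs $A_1,\ldots,A_{2r} \sim \mu^0$.
Put $\mathbf{a}(X) = \prod_t a_X(A_t)$ and $\mathbf{b}(Y) = \prod_t b_Y(A_t)$.
The moment is the expectation, over the graphs, of
\[
\E_{X,Y}\Big[\mathbf{a}(X)\,\mathbf{b}(Y)\prod_{t \le r}\prod_{uv \in A_t}\tilde\omega(x_u,y_v)\prod_{t>r}\prod_{uv \in A_t}\overline{\tilde\omega(x_u,y_v)}\Big].
\]
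Fix the graphs and regard their union as a multigraph with $m$ edges.
Let $J$ be the number of its edges that share an endpoint with another edge.
The other edges form a matching.
Condition on the labels of all vertices outside this matching.
The $J$ edges then contribute a constant of absolute value at most $6^J$, and the matching contributes a tensor product of operators of norm $1+O(\rho)$.
After we remove the conditioning by Cauchy--Schwarz, the display has absolute value at most $6^J(1+O(\rho))^m\|\mathbf{a}\|_2\|\mathbf{b}\|_2$.
Here the norms are over $X$ and $Y$.

Now average over the graphs.
Admissibility gives $\E\|\mathbf{a}\|_2^4 \le \E\,\mathbf{a}^4 \le 1$, and likewise for $\mathbf{b}$.
By H\"older's inequality, the moment is at most $\big(\E\, 6^{2J}(1+O(\rho))^m\big)^{1/2}$.
Let $m_u$ be the degree of $u$ in the multigraph, and let $J_i = \sum_{u \in V_i} m_u\one[m_u \ge 2]$.
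Then $J \le J_i+J_j$.
By Cauchy--Schwarz and symmetry, it remains to bound $\E\, 6^{4J_i}(1+O(\rho))^m$.
The degrees of the vertices of $V_i$ are independent and sum to $m$.
They satisfy $\Pr[m_u=t] \le \delta^t/t!$, where $\delta = 4r\rho N \le 4$.
Each vertex thus contributes a factor of at most
\[
1+O(\rho\delta)+\sum_{t \ge 2}\frac{(O(\delta))^t}{t!} = 1+O(\delta^2).
\]
The product of these factors is $\exp(O(r^2\rho^2N^3))$.
\end{proof}

\subsection{Cutting Off a Few Machines}

We will choose a set $C$ of $\tau$ machines and call the others \textit{live}.
A \textit{random pair} is a uniformly random ordered pair $(i,j)$ of distinct live machines.
Let $G_{i,-j}$ be the tuple of the graphs $G_{ij'}$ for live $j' \ne i,j$.

\begin{Lemma}\label{lem:cut}
The set $C$ can be chosen so that $I(G_{ij};\pi_i \mid z, G_{i,-j})$ is at most $s/\tau$ on average over a random pair.
\end{Lemma}
\begin{proof}
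Choose $C$ uniformly at random, and condition on $i$ and on $B = C \cup \{j\}$.
Then $j$ is uniform in $B$, and $G_{i,-j}$ is the same tuple for all $j \in B$.
Given this tuple and $z$, the graphs $G_{ij}$ with $j \in B$ are independent.
So the $\tau+1$ information terms sum to at most $\mathrm{H}(\pi_i) \le s$.
\end{proof}

Fix such a set $C$, and let $z_C$ be the labels hosted by it.
We next consider what happens when two live machines are allowed to disagree about their common edges.
Let $A_{ij}$ be the graph that machine $i$ holds in place of $G_{ij}$, and let $A_i = (A_{ij})_{j \text{ live},\, j \ne i}$.
The \textit{view} of a live machine $i$ is $(z_C,\pi_i,A_i)$.

We define a function $f_i$ of the view by the following experiment.
Give machine $i$ the labels recorded in $\pi_i$, the graphs $A_i$, and fresh graphs $G_{ij} \sim \mu^1_{z_iz_j}$ for $j \in C$.
Feed it the incoming messages recorded in $\pi_i$.
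Then $f_i$ is the probability that it produces the outgoing messages and the list recorded in $\pi_i$.

\begin{Lemma}\label{lem:count}
For every possible $\Pi$, the probability of $\Pi$ given its labels $z$ and the graphs between live machines is at most $\prod_{i \text{ live}} f_i$, evaluated at these graphs.
Moreover, for every $z$ and all tuples $A_i$, whether or not they agree,
\[
\sum_{\Pi}\ \prod_{i \text{ live}} f_i(z_C,\pi_i,A_i) \le e^{\tau s},
\]
where the sum is over the possible $\Pi$ with labels $z$.
\end{Lemma}
\begin{proof}
Given $z$, the graphs from different live machines to $C$ are independent.
So $\prod_i f_i$ is the probability that all live machines behave as in $\Pi$, which is necessary for $\Pi$ to occur.
For the second claim, fix the graphs to $C$ and the transcripts of the machines in $C$.
By induction on the rounds, there is at most one $\Pi$ that extends these transcripts and that all live machines follow.
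Sum over the at most $e^{\tau s}$ transcripts of $C$, and average over the graphs to $C$.
\end{proof}

\subsection{A Maximum-Entropy Execution}

A \textit{configuration} $\xi$ gives every unordered pair $\{i,j\}$ of live machines a \textit{mode} and two graphs $A_{ij}$ and $A_{ji}$.
Let $\mathcal{Z}$ be the set of multiples of $n^{-4}$ in $[0,1-2\eta]$.
Given the labels, the modes and their weights are as follows.
\begin{center}
\begin{tabular}{ll}
\textit{standard} mode: & $\mu^1(A_{ij})\,\one[A_{ij}=A_{ji}]$,\\[2pt]
mode $\zeta$, for each $\zeta \in \mathcal{Z}$: & $\mu^\zeta(A_{ij})\,\one[A_{ij}=A_{ji}]$,\\[2pt]
\textit{split} mode: & $\mu^0(A_{ij})\,\mu^0(A_{ji})$.
\end{tabular}
\end{center}
Each mode has total weight $1$.
Let $\kappa_z(\xi)$ be the product of the weights of all pairs, and let $\nu(\xi)$ be the number of pairs that are not in standard mode.
The real execution is a distribution $P$ on $(\Pi,\xi)$ in which every mode is standard and $A_{ij}=A_{ji}=G_{ij}$.

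Fix a constant $\gamma>0$. The price of leaving standard mode is $\theta = \gamma w/2$.

\begin{Lemma}\label{lem:gibbs}
There is a distribution $Q$ on $(\Pi,\xi)$ with the following properties.
\begin{enumerate}
\item The law of $\Pi$ is the same as under $P$.
\item The law of each view is within total variation distance $1/n$ of its law under $P$. Under both $P$ and $Q$, we have $\mathrm{H}(\pi_i,A_i) = O(Nk^{1/4})$.
\item There are positive functions $g_i$ with $Q(\xi \mid \Pi) \propto \kappa_z(\xi)\,e^{-\theta\nu(\xi)}\prod_{i \text{ live}} g_i(z_C,\pi_i,A_i)$.
\item A random pair is in standard mode with probability $1-o(1)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Let $Q_0(\Pi,\xi) \propto P(\Pi)\,\kappa_z(\xi)\,e^{-\theta\nu(\xi)}$.
Its support contains that of $P$.
Let $\mathcal{Q}$ be the family of distributions on this support under which $\Pi$ and each view have the same law as under $P$.
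Let $Q^* \in \mathcal{Q}$ minimize $\KL(\cdot\|Q_0)$. For $Q' \in \mathcal{Q}$, define
\[
\Phi(Q') = \E_{Q'}\log\frac{Q'(\Pi,\xi \mid z)}{\kappa_z(\xi)\prod_i f_i}.
\]
The expectations of $\log f_i$, $\log P(\Pi)$ and $\log P(z)$ are finite and are constant on $\mathcal{Q}$.
Therefore $\KL(Q'\|Q_0)$ equals $\Phi(Q')+\theta\,\E_{Q'}\nu$ plus a constant.

The first part of Lemma~\ref{lem:count} gives $\Phi(P) \le 0$.
By the second part, for each $z$ the denominator in $\Phi$ sums over $(\Pi,\xi)$ to at most $e^{\tau s}(n^4+3)^{k^2}$.
Jensen's inequality then gives $\Phi(Q^*) \ge -\tau s-O(k^2\log n)$.
Since $P \in \mathcal{Q}$ and $\E_P\,\nu=0$, the minimality of $Q^*$ yields
\[
\theta\,\E_{Q^*}\nu \le \tau s+O(k^2\log n) = o(n).
\]
Thus $\E_{Q^*}\nu = o(k^2)$.

By Theorem~\ref{thm:csiszar}, $Q^*$ is a limit of distributions that have property 3.
In each of them, replace the law of $\Pi$ by its law under $P$, and keep the conditional laws of $\xi$.
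The limit is still $Q^*$.
Under $P$, the tuple $A_i$ has $O(DN)$ edges in expectation, so $\mathrm{H}(\pi_i,A_i) \le s+O(DN\log n) = O(Nk^{1/4})$.
By continuity, a sufficiently late member of the sequence has all four properties.
\end{proof}

\subsection{Decorrelating a Pair}

Let $X_{ij}$ be the view of machine $i$ with the graph $A_{ij}$ removed.
For a random pair, write $X = X_{ij}$ and $Y = X_{ji}$.
These variables are not independent, because the machines have communicated.
We show that Lemma~\ref{lem:moments} can still be applied to them.

\begin{Lemma}\label{lem:disc}
For each ordered pair of live machines, let $a_X$ and $b_Y$ be admissible functions.
Under each of $P$ and $Q$, with probability $1-o(1)$ the polynomial of a random pair satisfies $|Z| \le e^{\Lambda/8}$ on the disc $|\zeta| \le 1.03$.
\end{Lemma}
\begin{proof}
Let $U_i = (\pi_i,A_i)$, let $s' = O(Nk^{1/4})$ bound its entropy, and let $m = \lceil\sqrt{k}\rceil$.
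Generate the random pair as follows.
Choose $i$, a random ordering $j_1,j_2,\ldots$ of the other live machines, and a uniform $t \in \{1,\ldots,m\}$.
Put
\[
j = j_t, \qquad W = (z_C, X_{j_1i},\ldots,X_{j_{t-1}i}).
\]
The information quantities below are computed for fixed indices and then averaged over the indices.

By the chain rule in $t$, we have $I(X;Y \mid W) \le I(U_i;X_{j_ti} \mid W) \le s'/m$.
Next, $W$ is a function of $z_C$ and $U_{j_1},\ldots,U_{j_{t-1}}$.
Given $j_1,\ldots,j_{t-1}$, each of $i$ and $j$ is uniform among at least $k/2$ machines, whose labelings are independent of each other and of $z_C$.
So $I(z_i;W)$ and $I(z_j;W)$ are at most $2ms'/k$.

For each value of $W$, compare the conditional law of $(X,Y)$ with the following product law.
Draw $z_i$ uniformly, and draw $X$ from its law given $z_i$ and $W$.
(If this $z_i$ is impossible given $W$, use a dummy value of $X$ with $a_X=0$.)
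Draw $z_j$ and $Y$ independently in the same way.
The average relative entropy of the conditional law from this product law is
\[
I(X;Y \mid W)+I(z_i;W)+I(z_j;W) = O(Nk^{-1/4}).
\]
Lemma~\ref{lem:moments} applies to the product law.
Take $r = \lceil k^{7/8}/D \rceil$, so that $r\rho N = \Theta(k^{-1/8})$.
Inequality~\eqref{eq:dv}, with $\varphi = 2r\log\max(1,Z^*)$, gives
\[
\E\log\max(1,Z^*) = O\big(Nk^{-1/4}/r+1+r\rho^2N^3\big) = O(wDk^{-1/8}) = o(\Lambda).
\]
The lemma follows from Markov's inequality, since $z_i$ and $z_j$ are balanced with probability $1-o(1)$.
\end{proof}

From now on, $a_X$ denotes $g_i$ as a function of $A_{ij}$, with the rest of the view fixed to $X$, and scaled so that $\E_{\mu^0}\,a_X = 1$.
We define $b_Y$ from $g_j$ in the same way.

\begin{Lemma}\label{lem:bounded}
Under $Q$, a random pair has $a_X(A_{ij}) \le e^{\Lambda}$ and $b_Y(A_{ji}) \le e^{\Lambda}$ with probability $1-o(1)$.
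\end{Lemma}
\begin{proof}
By symmetry, consider only $a_X$.
The event depends only on the view of machine $i$, so we may estimate its probability under $P$.
Let $\mathcal{B}_X = \{A : a_X(A)>e^{\Lambda}\}$.
Then $\mu^0(\mathcal{B}_X) \le e^{-\Lambda}$, so the functions $e^{\Lambda/4}\one_{\mathcal{B}_X}$ and $1$ are admissible.
Lemma~\ref{lem:disc}, at $\zeta=1$, shows that $\mu^1(\mathcal{B}_X) \le e^{-\Lambda/8}$ with probability $1-o(1)$.

Consider the event that $\mu^1(\mathcal{B}_X) \le e^{-\Lambda/8}$ and yet $G_{ij} \in \mathcal{B}_X$.
If we kept $(z,\pi_i,G_{i,-j})$ and redrew $G_{ij}$ from $\mu^1$, this event would have probability at most $e^{-\Lambda/8}$.
The relative entropy of the real law of these variables from the redrawn law is $I(G_{ij};\pi_i \mid z,G_{i,-j})$.
Apply~\eqref{eq:dv} to $\Lambda/8$ times the indicator of the event.
By Lemma~\ref{lem:cut} and~\eqref{eq:params}, its probability is at most $8(s/\tau+\log 2)/\Lambda = o(1)$.
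\end{proof}

\subsection{Putting It All Together}

\begin{proof}[Proof of Theorem~\ref{thm:chords}]
For a random pair $(i,j)$, let $L$ be the number of pairs in $V_i \times V_j$ that machine $i$ lists and whose labels differ by $\pm 3$.
This number is determined by $(X,Y)$.
It is also determined by $\Pi$, so it has the same law under $P$ and $Q$.
We work under $Q$.

Define $\hat a_X(A) = a_X(A)$ if $a_X(A) \le e^{\Lambda}$ and $A$ contains all pairs in $V_i \times V_j$ listed by machine $i$.
Otherwise let $\hat a_X(A)=0$.
Define $\hat b_Y = b_Y\one[b_Y \le e^{\Lambda}]$.
Let $Z$ be the polynomial of $\hat a_X$ and $\hat b_Y$.
Let $\mathcal{E}$ be the event that the pair is in standard mode and $\hat a_X(A_{ij})\,\hat b_Y(A_{ji})>0$.
Under $P$, a machine lists only edges that it holds, and this is a property of its view.
So Lemmas~\ref{lem:gibbs} and~\ref{lem:bounded} give $Q(\mathcal{E}) = 1-o(1)$.

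Condition on $\Pi$ and on the modes and graphs of all other pairs.
By property 3 of Lemma~\ref{lem:gibbs}, the conditional probability of $\mathcal{E}$ is $Z(1)/S$, where
\[
S = \E_{\mu^1}[a_Xb_Y]+e^{-\theta}\sum_{\zeta \in \mathcal{Z}}\E_{\mu^\zeta}[a_Xb_Y]+e^{-\theta}.
\]
The last term comes from the split mode. It ensures that $M := 2e^{\theta}S$ is at least $1$.
We check the three hypotheses of Lemma~\ref{lem:root}.

\textit{The root.}
Every graph $A$ that contributes to $Z$ contains the $L$ listed chords.
Each of them contributes the factor $\rho(1-(1-\eta)\zeta)$ to $\mu^\zeta(A)$.

\textit{The segment.}
For $\zeta' \in \mathcal{Z}$ we have $Z(\zeta') \le e^{\theta}S$.
Every $\zeta \in [0,1-2\eta]$ is within $n^{-4}$ of such a $\zeta'$, and $\omega_{\zeta'} \ge 2\eta \ge 1/n$.
Hence each of the at most $n^2$ factors of $\mu^\zeta(A)/\mu^{\zeta'}(A)$ is $1+O(n^{-3})$.
This gives $0 \le Z(\zeta) \le 2Z(\zeta') \le M$.

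\textit{The disc.}
The functions $e^{-\Lambda}\hat a_X$ and $e^{-\Lambda}\hat b_Y$ are admissible.
By Lemma~\ref{lem:disc}, with probability $1-o(1)$ we have $|Z| \le e^{3\Lambda} \le Me^{3\Lambda}$ on the disc.

If the bound on the disc holds and $L \ge \gamma w$, then Lemma~\ref{lem:root} and~\eqref{eq:params} give
\[
\frac{Z(1)}{S} \le 2e^{\gamma w/2}\cdot 2^{-\gamma w}\cdot e^{o(w)} = o(1).
\]
Since $Q(\mathcal{E}) = 1-o(1)$, we conclude that $\Pr[L \ge \gamma w] = o(1)$.

Now return to $P$.
There $L$ is at most the number of chords in $G_{ij}$, which has mean $O(w)$ and second moment $O(w^2)$.
By Cauchy--Schwarz, $\E L \le \gamma w+o(w)$.
Summing over ordered pairs, at most $\gamma n+o(n)$ chords between live machines are listed in expectation.
The expected number of chords with an endpoint hosted in $C$ is $O(\tau kw) = o(n)$.
As $\gamma>0$ was arbitrary, the theorem follows.
\end{proof}

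\section{Shortest paths, facility location, and $p$-median}
\label{sec:reductions}

A clustering algorithm does not list edges.
We first show that it is enough for vertices to learn a little about the other ends of their chords.
Call the vertices with label $3$ \textit{clients}, and call a neighbor with label $0$ of a client one of its \textit{suppliers}.

\begin{Lemma}\label{lem:guess}
Let $\beta,\delta>0$ and $q \ge 2$ be constants, and let $h : V \rightarrow \{1,\ldots,q\}$ be a public, uniformly random coloring of the chord graph.
Suppose that a procedure lets every client $v$ guess a color $c(v)$ so that
\[
\E\sum_{(u,v) \in E'}\Big(\one[c(v)=h(u)]-\frac{1}{q}\Big) \ge \delta n,
\]
where $E'$ is a set of supplier--client pairs determined by the labeled graph.
Then the procedure takes $\Omega(n/(k^{31/16}\log^3 n))$ rounds.
\end{Lemma}
\begin{proof}
Run the procedure $T = O(\log n)$ times on the same graph, with fresh colorings $h_t$ and resulting guesses $c_t$.
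The \textit{score} of a vertex $u$ at a client $v$ is $\frac1T\sum_t(\one[c_t(v)=h_t(u)]-1/q)$.
Let $\lambda = \delta/(2\beta)$.
Each client lists its edges to the neighbors whose score is at least $\lambda$.
Scores are at most $1$ and $\E|E'| \le \beta n$, so at least $\delta n/2$ chords are listed in expectation.

It remains to bound the lists, which we do as in the Johnson bound.
Let $e_u \in \mathbb{R}^{Tq}$ have entries $T^{-1/2}(\one[h_t(u)=c]-1/q)$, so that $\|e_u\| \le 1$.
By Hoeffding's inequality, for a suitable $T$, with probability $1-o(1)$ we have $\langle e_u,e_{u'}\rangle \le \lambda^2/2$ for all $u \ne u'$.
The score of $u$ at $v$ is the inner product of $e_u$ with a unit vector that depends only on $v$.
If $m$ vertices have score at least $\lambda$ at $v$, then summing their vectors gives $m^2\lambda^2 \le m+m^2\lambda^2/2$.
So $m \le 2/\lambda^2$, and with probability $1-o(1)$ no machine lists more than $N\log n$ edges.
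Discarding longer lists loses $o(n)$ chords in expectation.
By Theorem~\ref{thm:chords}, the $T$ runs take more than $n/(k^{31/16}\log^2 n)$ rounds.
\end{proof}

\paragraph{The hub graph.}
Give the edges of the chord graph weight $1$.
Add a \textit{port} $v'$ of color $h(v)$ for every vertex $v$.
Join the ports of each color into a path by edges of weight $0$.
If $z_v=0$, also join $v$ to $v'$ by an edge of weight $0$.
The vertices at distance $0$ from the path of color $c$ form \textit{hub} $c$.

\begin{Lemma}\label{lem:hubs}
With probability $1-o(1)$, distinct hubs are at distance $2$, and every vertex is within distance $5$ of every hub.
Moreover, a client is at distance $1$ from hub $c$ if it has a supplier of color $c$, and at distance $3$ otherwise.
\end{Lemma}
\begin{proof}
Since $D \ge \log^{11} n$, with probability $1-o(1)$ every vertex $v$ has neighbors of every color with label $z_v+1$, and also with label $z_v-1$.
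This gives all the upper bounds.
No edge joins two vertices with label $0$, so distinct hubs are at distance at least $2$.
Two consecutive edges of the chord graph change the label by $0$, $\pm2$, $\pm4$ or $\pm6$, and none of these is $\pm3$ modulo $11$.
So a path of length at most $2$ from a client to hub $c$ must begin with an edge to a supplier.
That supplier has color $c$, because other hubs are at distance $2$ from hub $c$.
\end{proof}

Each reduction below adds $O(n)$ vertices, whose hosts are chosen by public coins.
The partition of the resulting instance is therefore uniform and independent of the instance.
Each original vertex exchanges $O(1)$ messages with $O(1)$ added vertices, for example to tell its port its label.
By a Chernoff bound, this takes $O(w)$ rounds with probability $1-o(1)$, and we abort otherwise.
This is negligible against the bound of Lemma~\ref{lem:guess}, because $k \ge \log^{50} n$.
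Events of probability $o(1)$ change the expectation in that lemma by $o(n)$.
An instance can be padded to any desired size $\Theta(n)$ with a pendant path, of weight $0$ in the weighted case.

\begin{proof}[Proof of Theorem~\ref{thm:paths}]
Let $\beta=1$. A client has a supplier with probability $1-e^{-1/11}+o(1)$.
For (a), run the algorithm from each hub, and let every client guess a color for which its estimate is below $3$, if there is one.
By Lemma~\ref{lem:hubs}, every client that has a supplier guesses the color of one.
Take $E'$ to be all supplier--client pairs.
The expectation in Lemma~\ref{lem:guess} is at least $\Omega(n)-n/q$, which is $\Omega(n)$ for a large constant $q$.

For (b), replace the ports by a complete binary tree of height $t = \lceil\log_2 n\rceil$, whose root is the source.
In the run for color $c$, join each vertex with label $0$ and color $c$ to its own leaf.
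A client is at distance $t+2$ from the root exactly when it has a supplier of color $c$, and we conclude as before.

For (c), direct the tree and the edges from its leaves away from the root.
Split the original vertices into two sides by public coins.
Keep only the edges of the chord graph between the sides, directed from the first side to the second.
A client is reachable only if it has a supplier of color $c$.
A client that has a supplier is reachable in some run with probability at least $1/4$, so the same argument applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clustering}(a)]
Let $\beta$ and $K$ be large constants depending on $\epsilon$, and let $q = \lceil 60\beta/\epsilon\rceil$.
Start from the hub graph.
Give every original vertex $v$ a set of $K-1$ \textit{twins} of color $h(v)$.
Attach them by edges of weight $0$ to $v$ if $v$ is a client, and to $v'$ otherwise.
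Extend the path of each hub by $\lceil 6\alpha K\rceil n$ new vertices of its color.
For \pmedian, set $p=q$.
For \facloc, give one new vertex in each hub opening cost $0$, and give all other points opening cost $\lceil 6\alpha K\rceil n$.

In both problems the optimum is at most $5Kn$.
A set that misses a hub, or that opens an expensive facility, costs at least $6\alpha Kn$.
So an $\alpha$-approximate set $F$ consists of exactly one point of each hub.

Let $n_3$ be the number of clients, and let $n_0$ be the number of clients without a supplier.
Then $\sum_v d(v,F) \le K(n_3+2n_0)+5n$.
Suppose that $m$ of the $Kn_3$ clients and twins of clients are assigned to a facility at distance $1$.
The others are assigned at distance $3$. The bound on the average stretch gives
\[
3Kn_3-2m \le (3-\epsilon)\big(K(n_3+2n_0)+5n\big), \qquad \text{so} \qquad 2m \ge \epsilon Kn_3-6Kn_0-15n.
\]
We have $\E n_3 = n/11$ and $\E n_0 = (e^{-\beta/11}+o(1))\,n/11$.
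Hence $\E m/K \ge \epsilon n/30$ when $\beta$ and $K$ are large enough.

Each client picks a random point among itself and its twins, and guesses the color of the facility of that point.
In expectation, at least $\epsilon n/30$ clients guess the color of one of their suppliers.
With $E'$ the set of all supplier--client pairs, the expectation in Lemma~\ref{lem:guess} is at least $\epsilon n/30-\beta n/q \ge \epsilon n/60$.
\end{proof}

On these instances, any solution whose total cost under its own assignment is at most $3-\epsilon$ times the optimum has average stretch $3-\epsilon$.
So for approximation factors below $3$, the bounds for \facloc\ and \pmedian\ need no separate assumption on the assignment.

\section{A $p$-center lower bound}
\label{sec:center}

For \pcenter, adding copies of a point does not force a center to open there.
Instead we place hub graphs all along a path, so that one of them lies on the boundary between two clusters wherever the centers are.

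\begin{proof}[Proof of Theorem~\ref{thm:clustering}(b)]
Let $\beta=1$, $q=2$, $p = \lceil 10\alpha\rceil$ and $\ell = 100p$.
Take a path $b_0,\ldots,b_\ell$ with edges of weight $1$.
For each $0 \le g \le \ell-2$, take an independent copy of the hub graph.
Join its hub $1$ to $b_g$ and its hub $2$ to $b_{g+2}$ by edges of weight $0$.
The input chord graph is used for a uniformly random copy, and the other copies are generated from public coins.
Assume that the conclusion of Lemma~\ref{lem:hubs} holds for every copy.
Then $d(b_t,b_{t'}) = |t-t'|$.

The centers $b_{50},b_{150},\ldots$ have radius at most $55$, so the set $F$ has radius at most $55\alpha$.
Say that $b_g$ and the vertices of copy $g$ have \textit{position} $g$.
Since $F$ covers $b_0$ and $b_\ell$, the positions of its centers span at least $\ell-110\alpha-2 \ge 88p$.
So there are two consecutive positions $g_1<g_2$ occupied by centers with $g_2-g_1 \ge 88$.
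Take the first such pair.
All machines can find it, because $F$ can be broadcast in $O(1)$ rounds.

Call a center \textit{left} if its position is at most $g_1$, and \textit{right} otherwise.
A path can leave a copy only through its two hubs.
Hence there are integers $t_1,t_2$ with $|t_1-g_1| \le 5$ and $|t_2-g_2| \le 5$ such that, for all $g_1+2 \le t \le g_2$, the vertex $b_t$ is at distance $t-t_1$ from the left centers and $t_2-t$ from the right centers.

Call copy $g$ \textit{inner} if $g_1+2 \le g \le g_2-2$.
Call a client \textit{simple} if it has exactly one supplier, and let its \textit{type} be the color of that supplier.
By Lemma~\ref{lem:hubs}, a simple client of an inner copy $g$ has the following distances.
\begin{center}
\begin{tabular}{lcc}
 & to the left centers & to the right centers\\[2pt]
type $1$ & $g+1-t_1$ & $t_2-g+1$\\
type $2$ & $g+3-t_1$ & $t_2-g-1$
\end{tabular}
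\end{center}
Thus type $1$ prefers the left by the margin $t_1+t_2-2g$, and type $2$ prefers the right by $4$ minus this margin.
The stretch allows an additive error of at most $55\alpha/(60\alpha)<1$.
So a client whose margin is at least $1$ is assigned to the side that it prefers.
In every inner copy, this applies to at least one of the two types.
In the copy $g^*$ with $t_1+t_2-2g^* \in \{1,2\}$, which is inner, it applies to both.

If the input copy is inner, each of its clients guesses $1$ when its center is left and $2$ otherwise.
If it is not inner, all its clients guess $1$.
Let $E'$ consist of the simple clients paired with their suppliers.
By a Chernoff bound, with probability $1-o(1)$ there are $(c_0+o(1))n$ simple clients of each type, for a constant $c_0>0$.
In every case all simple clients of one type guess correctly, so the sum in Lemma~\ref{lem:guess} is at least $-o(n)$.
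If the input copy is $g^*$, the sum is $(c_0+o(1))n$.
The copies are identically distributed, so the index of the input copy is independent of the instance, the partition, and the coins of the algorithm.
It therefore equals $g^*$ with probability at least $1/\ell-o(1)$.
The expected sum is $\Omega(n)$, and Lemma~\ref{lem:guess} applies.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

Connecting clients to approximately nearest centers, like computing distances, does not admit the quadratic speedup that connectivity enjoys in the $k$-machine model.
This remains true when no machine has a large output.
The hard instances have only $\tilde{O}(nk^{1/4})$ edges.

Two questions remain open.
The first is the right exponent of $k$, which for the clustering problems now lies between $1$ and $31/16$.
Our proof loses polynomial factors when it cuts off machines, when it decorrelates a pair, and in the square root of Lemma~\ref{lem:root}.
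The second concerns a further relaxation of the problem in \cite{BIPP}, in which the assignment may have an arbitrary constant stretch.
Every client in the hub graph is within distance $3$ of every hub, so our instances say nothing about this case.
Is there an $\tilde{O}(n/k^2)$-round algorithm for it?

\end{document}
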